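# A CORRECTED CONVERGENCE THEOREM, WITH A SHORT PROOF, FOR AN INERTIAL REGULARIZATION METHOD FOR MONOTONE BILEVEL VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akutsah, Mebawondu, Ugwunnadi and Narain stated a strong convergence theorem for an inertial viscosity method with regularization in real Hilbert spaces. The lower level operator is monotone and Lipschitz, the upper level operator is strongly monotone and Lipschitz, and the bilevel solution is assumed to be fixed by a nonexpansive mapping. We show that the theorem is false as stated. We then give a short proof that, under their standing assumptions, its conclusion holds for all admissible data if and only if the parameters satisfy one further explicit condition. When the viscosity weight is negligible relative to the weight of the extragradient step, and the relative share of viscosity and regularization converges, the same argument identifies the actual limit.

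**Keywords.** Bilevel variational inequality; Fixed point; Inertial method; Regularization; Strong convergence.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $H$, and let $A:H\to H$ be monotone and Lipschitz continuous. We write
$$V=VI(A,C)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
A strongly monotone and Lipschitz continuous operator $F$ can be used to select one point of $V$. Maingé [10] studied problems of this kind by a hybrid extragradient-viscosity method. Hieu, Anh and Muu [8] inserted the regularized operator $A+\alpha_nF$ into the subgradient extragradient method of Censor, Gibali and Reich [6], and compared the iterates with the solutions of the regularized problems. For recent work on rates and weak convergence of regularized methods, where the upper level need not be strongly monotone, see [2, 3, 4].

In [1], Akutsah *et al.* added a nonexpansive mapping $S$ and considered the problem:
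$$\text{Find } p^*\in V\cap \operatorname{Fix}(S)\ \text{ such that }\ \langle Fp^*,x-p^*\rangle\ge0\quad\forall x\in V. \tag{1.1}$$
Their method, recalled in full in Section 3, has the form
$$\begin{cases}
w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1}),\\
z_n=P_C(w_n-\lambda_n(Aw_n+\alpha_nFw_n)),\\
q_n=P_{T_n}(w_n-\lambda_n(Az_n+\alpha_nFw_n)),\\
x_{n+1}=\beta_nf(x_n)+\eta_nx_n+\delta_nS(\gamma_nw_n+(1-\gamma_n)q_n),
\end{cases}$$
where $f$ is a contraction, as in Moudafi's viscosity method [12]. Their main result, [1, Theorem 4.3], asserts that $\{x_n\}$ converges strongly to the solution of (1.1).

**That theorem is false, so it cannot be proved as printed.** It fails on the real line with the parameters of one of the experiments in [1]; see Example 5.1. The reason is that $f$ and $F$ compete to select the limit. The contraction acts with weight $\beta_n$, while $F$ acts with weight proportional to
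$$t_n=\delta_n(1-\gamma_n)\alpha_n,$$
and [1] imposes no relation between these weights. The importance of such relations is familiar from two-parameter hierarchical schemes; see, e.g., [13].

Our purpose is to find exactly when the assertion is true, and to prove it simply. Under Assumption 3.1 below, we obtain two results.

1. The method converges to the solution of (1.1), for all data for which this solution exists, if and only if
$$\forall\,\xi>0\ \ \exists N:\qquad \sum_{j=m}^{n}(\beta_j-\xi t_j)\le\xi\quad\text{whenever } n\ge m\ge N. \tag{R}$$
In particular, $\beta_n=o(t_n)$ suffices. This is Theorem 4.3. It places no new restriction on the operators, and its one new restriction on the parameters is necessary.

2. If $\beta_n=o(\delta_n(1-\gamma_n))$, then (R) may be replaced by the condition $p^*=P_{V\cap\operatorname{Fix}(S)}f(p^*)$ on the data. This covers the statement with the hypotheses that the proof in [1] uses tacitly. It follows from Theorem 4.4, which also identifies the limit in other regimes.

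The proof in [1] uses estimates for the regularized solutions from [8], a separate boundedness lemma, the subsequence lemma of Saejung and Yotkaew [15], a chain of asymptotic regularity statements, and the demiclosedness principle. Our proof of Theorem 4.3 needs none of these, nor a division into monotone and nonmonotone cases as in [10]. A single weak compactness argument shows that, for large $n$, the extragradient step moves towards $p^*$ by a fixed multiple of $\alpha_n$ outside any given ball about $p^*$. The triangle inequality and a summation finish the proof.

Several ingredients are known. The estimate in Lemma 4.1 is the usual subgradient extragradient computation [6, 8], the stepsize argument follows Liu and Yang [9], and Lemma 4.2 is Minty's argument [11]. Proving descent outside a neighbourhood of a target set and then trapping the iterates is an old idea; see Fukushima [7], Yamada and Ogura [17], Solodov [16], and Cegielski *et al.* [5]. Dividing a residual by the vanishing parameter before passing to a subsequence is also a familiar device for Halpern-type methods. Our contributions are the counterexample, the exact condition (R), the identification of the limit, and the short route to these results.

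Section 2 contains two elementary lemmas, and Section 3 describes the method. The convergence theorems are proved in Section 4. Section 5 gives the examples, and Section 6 concludes.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. The projection onto a nonempty, closed and convex set $K$ is characterized by $P_Kx\in K$ and
$$\langle x-P_Kx,\,y-P_Kx\rangle\le0\qquad\forall y\in K. \tag{2.1}$$

**Lemma 2.1.** *Let $\rho>0$, and let $a_n\ge0$ and $b_n\in\mathbb R$ satisfy $\sum b_n=-\infty$. Suppose that, for all $n\ge m\ge N$,*
$$a_{n+1}\le\max\{a_n,\rho\}+b_n\qquad\text{and}\qquad\sum_{j=m}^nb_j\le\rho .$$
*Then $a_n\le2\rho$ for all large $n$.*

*Proof.* If $a_n>\rho$ for all $n\ge N$, summation gives $a_n\to-\infty$, which is impossible. So for each large $n$ there is a last index $m\in[N,n]$ with $a_m\le\rho$. Then $a_{n+1}\le\rho+\sum_{j=m}^nb_j\le2\rho$. $\square$

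**Lemma 2.2.** *Let $d_n,r_n\ge0$ satisfy $d_n^2+K_nr_n^2\le K(1+d_n+r_n)$, where $K$ is constant and $K_n\to\infty$. Then $\{d_n\}$ is bounded and $r_n\to0$.*

*Proof.* Once $K_n\ge1$, the left side is at least $\frac12(d_n+r_n)^2$. Hence $d_n+r_n$ is bounded, and therefore so is $K_nr_n^2$. $\square$

## 3. The Algorithm

**Assumption 3.1.**

*Condition A (the data).*

1. $C$ is a nonempty, closed and convex subset of a real Hilbert space $H$.
2. $A:H\to H$ is monotone and $L_1$-Lipschitz, and $F:H\to H$ is $\sigma$-strongly monotone and $L_2$-Lipschitz, with $L_1,L_2,\sigma>0$.
3. $S,S_n:H\to H$ are nonexpansive, and $f:H\to H$ is $k$-Lipschitz with $k\in(0,1)$.

*Condition B (the parameters).*

1. $\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\beta_n\to0$ and $\sum\beta_n=\infty$.
2. $\gamma_n,\eta_n\in(0,1)$, $0<\delta_n<\delta_0<1$ and $\beta_n+\eta_n+\delta_n=1$.
3. $\lambda_1,\theta>0$, $\mu\in(0,1)$, $\zeta_n\ge0$, $\sum\zeta_n<\infty$ and $0<\varepsilon_n=o(\beta_n)$.

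**Algorithm 3.2** ([1, Algorithm 3.2]). Take $x_0,x_1\in H$. For $n\ge1$, proceed as follows.

*Step 1.* Pick $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and put $w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1})$.

*Step 2.* Compute
$$\begin{aligned}
z_n&=P_C(w_n-\lambda_n(Aw_n+\alpha_nFw_n)),\\
T_n&=\{w\in H:\langle w_n-\lambda_n(Aw_n+\alpha_nFw_n)-z_n,\,w-z_n\rangle\le0\},\\
q_n&=P_{T_n}(w_n-\lambda_n(Az_n+\alpha_nFw_n)),\\
u_n&=\gamma_nw_n+(1-\gamma_n)q_n.
\end{aligned}$$
With $r_n=(\|w_n-z_n\|^2+\|q_n-z_n\|^2)^{1/2}$, put
$$\lambda_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu r_n^2}{2\langle Aw_n-Az_n,q_n-z_n\rangle},\ \lambda_n+\zeta_n\Big\}&\text{if }\langle Aw_n-Az_n,q_n-z_n\rangle>0,\\[2mm] \lambda_n+\zeta_n&\text{otherwise.}\end{cases}$$

*Step 3.* Put $x_{n+1}=\beta_nf(x_n)+\eta_nx_n+\delta_nSu_n$.

**Remark 3.3.**

1. We have $C\subset T_n$ by (2.1), and $\|w_n-x_n\|\le\varepsilon_n$ by Step 1. The latter is all that we use about the inertial term.
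2. Let $\Gamma$ be the solution set of (1.1). If $p,p'\in\Gamma$, adding their inequalities gives $\sigma\|p-p'\|^2\le0$. So $\Gamma$ has at most one point, and the relation $p^*=P_\Gamma f(p^*)$ in [1, Theorem 4.3] says only that $\Gamma=\{p^*\}$.
3. Besides $\Gamma\ne\emptyset$, the paper [1] assumes that $L_2<2$, that $\sum\alpha_n=\infty$, and that an auxiliary set $\Omega$ of regularized solutions fixed by $S$ is nonempty. We do not impose these three assumptions. Our counterexamples satisfy them.
4. Condition (R) holds if $\beta_n=o(t_n)$. It is enough to have this outside a set of indices over which $\beta_n$ is summable.

We shall use the *test problem*
$$H=C=\mathbb R,\qquad A=0,\qquad F=S=I,\qquad S_n=0,\qquad f\equiv1. \tag{3.1}$$
It satisfies Condition A with $L_2=1$. Every regularized problem $VI(A+\alpha F,C)$, $\alpha>0$, has the unique solution $0$, and $\Gamma=\Omega=\{0\}$. Here $w_n=x_n$, $T_n=\mathbb R$ and $q_n=z_n=(1-\lambda_n\alpha_n)x_n$. Thus the algorithm reads
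$$x_{n+1}-x_n=\beta_n(1-x_n)-\lambda_nt_nx_n,\qquad\lambda_{n+1}=\lambda_n+\zeta_n. \tag{3.2}$$

## 4. Convergence Analysis

Assumption 3.1 is in force throughout this section. Put $\tau_n=\lambda_n\alpha_n$ and $c=(1-\mu)/2$.

**Lemma 4.1.** *The stepsizes $\lambda_n$ converge to a positive limit. If $p\in V$, then for all large $n$,*
$$\|q_n-p\|^2\le(1-\sigma\tau_n)\|w_n-p\|^2-c\,r_n^2+2\tau_n\langle Fp,p-z_n\rangle. \tag{4.1}$$

*Proof.* Since $2\langle Aw_n-Az_n,q_n-z_n\rangle\le L_1r_n^2$, we have
$$\min\{\lambda_n,\mu/L_1\}\le\lambda_{n+1}\le\lambda_n+\zeta_n.$$
Thus $\lambda_n\ge\min\{\lambda_1,\mu/L_1\}$, and $\lambda_n+\sum_{j\ge n}\zeta_j$ is nonincreasing. This proves the first assertion, and it follows that $\tau_n\to0$.

Because $p\in T_n$ and $q_n\in T_n$, inequality (2.1) and the definition of $T_n$ give
$$\begin{aligned}
\langle w_n-q_n,p-q_n\rangle&\le\lambda_n\langle Az_n+\alpha_nFw_n,\,p-q_n\rangle,\\
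\langle w_n-z_n,q_n-z_n\rangle&\le\lambda_n\langle Aw_n+\alpha_nFw_n,\,q_n-z_n\rangle.
\end{aligned}$$
Add these and use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ on the left. The result is
$$\begin{aligned}
\|q_n-p\|^2-\|w_n-p\|^2+r_n^2\le{}&2\lambda_n\langle Aw_n-Az_n,q_n-z_n\rangle\\
&+2\lambda_n\langle Az_n,p-z_n\rangle+2\tau_n\langle Fw_n,p-z_n\rangle .
\end{aligned}$$
The first term on the right is at most $\mu\lambda_nr_n^2/\lambda_{n+1}$ by the stepsize rule. The second is at most $2\lambda_n\langle Ap,p-z_n\rangle\le0$. For the third, write $p-z_n=(p-w_n)+(w_n-z_n)$ to get
$$2\langle Fw_n-Fp,p-z_n\rangle\le-2\sigma\|w_n-p\|^2+2L_2\|w_n-p\|r_n\le-\sigma\|w_n-p\|^2+\frac{L_2^2}{\sigma}r_n^2 .$$
Since $1-\mu\lambda_n/\lambda_{n+1}-\tau_nL_2^2/\sigma\to2c$, inequality (4.1) follows. $\square$

**Lemma 4.2.** *If $r_n\to0$ and $z_n\rightharpoonup\bar z$ along a subsequence, then $\bar z\in V$.*

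*Proof.* We have $\bar z\in C$, and $z_n$, $w_n$ and $Fw_n$ are bounded along the subsequence. For $y\in C$, monotonicity and (2.1) give
$$\langle Ay,y-z_n\rangle\ge\langle Az_n,y-z_n\rangle\ge\Big\langle Az_n-Aw_n+\frac{w_n-z_n}{\lambda_n}-\alpha_nFw_n,\ y-z_n\Big\rangle\to0 .$$
Hence $\langle Ay,y-\bar z\rangle\ge0$ for all $y\in C$. Replace $y$ by $\bar z+s(y-\bar z)$, divide by $s$, and let $s\downarrow0$. $\square$

We can now prove the corrected form of [1, Theorem 4.3].

**Theorem 4.3.** *For parameters satisfying Condition B, the following are equivalent.*

(a) *Condition* (R) *holds.*

(b) *For all data satisfying Condition A with $\Gamma\ne\emptyset$, every sequence generated by Algorithm 3.2 converges strongly to the point $p^*\in\Gamma$, which satisfies $p^*=P_\Gamma f(p^*)$.*

(c) *For the test problem* (3.1), *some sequence generated by Algorithm 3.2 converges to $0$.*

*Proof.* (a)$\Rightarrow$(b). Write $p=p^*$, fix $\rho>0$, and put
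$$a_n=\|x_n-p\|,\qquad d_n=\max\{a_n,\rho\}+\varepsilon_n. \tag{4.2}$$
Then $d_n\ge\rho$ and $d_n\ge\|w_n-p\|$. We claim that
$$\|q_n-p\|^2\le\big(1-\tfrac12\sigma\tau_n\big)d_n^2\qquad\text{for all large }n. \tag{4.3}$$
Otherwise, (4.1) shows that along a subsequence
$$\frac\sigma2d_n^2+\frac c{\tau_n}r_n^2\le2\langle Fp,p-z_n\rangle\le2\|Fp\|(d_n+r_n).$$
By Lemma 2.2, $d_n$ is bounded and $r_n\to0$ along this subsequence. Along a further subsequence $z_n\rightharpoonup\bar z$, and $\bar z\in V$ by Lemma 4.2. Then $\sigma\rho^2/2\le2\langle Fp,p-\bar z\rangle\le0$ by (1.1), a contradiction. This proves (4.3).

Put $\kappa=\frac14\sigma\rho\inf_n\lambda_n>0$. Taking square roots in (4.3) gives $\|q_n-p\|\le(1-\frac14\sigma\tau_n)d_n\le d_n-\kappa\alpha_n$. Since $Sp=p$,
$$\|Su_n-p\|\le\|u_n-p\|\le d_n-\kappa(1-\gamma_n)\alpha_n.$$
Also $\|f(x_n)-p\|\le d_n+\|f(p)-p\|$, and $\varepsilon_n\le\beta_n$ for large $n$. With $M=1+\|f(p)-p\|$, Step 3 therefore yields
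$$a_{n+1}\le\max\{a_n,\rho\}+M\beta_n-\kappa t_n\qquad\text{for all large }n.$$
Apply (R) with $\xi=\min\{\kappa,\rho\}/(2M)$. For all large $m$ and all $n\ge m$,
$$\sum_{j=m}^n(M\beta_j-\kappa t_j)\le2M\sum_{j=m}^n(\beta_j-\xi t_j)-M\sum_{j=m}^n\beta_j\le\rho-M\sum_{j=m}^n\beta_j .$$
As $\sum\beta_j=\infty$, Lemma 2.1 applies and gives $\limsup a_n\le2\rho$. Since $\rho$ is arbitrary, $x_n\to p$. The relation $p=P_\Gamma f(p)$ holds because $\Gamma=\{p\}$.

(b)$\Rightarrow$(c). The test problem is a special case.

(c)$\Rightarrow$(a). Let $\xi>0$. For all large $j$ we have $x_j\le\frac12$, $\lambda_jx_j\le\frac\xi2$ and $|x_j|\le\frac\xi4$. Then (3.2) gives $\beta_j-\xi t_j\le2(x_{j+1}-x_j)$. Summing, we obtain $\sum_{j=m}^n(\beta_j-\xi t_j)\le2(x_{n+1}-x_m)\le\xi$ for large $m$. $\square$

The same argument gives information when (R) fails. Put
$$D=V\cap\operatorname{Fix}(S),\qquad s_n=\delta_n(1-\gamma_n),\qquad h_n=\beta_n+s_n\tau_n,\qquad\omega_n=\beta_n/h_n.$$
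Thus $\omega_n$ is the share of the viscosity term in the total selection weight. For $\omega\in[0,1]$, let $G_\omega=(1-\omega)F+\omega(I-f)$.

**Theorem 4.4.** *Let Assumption 3.1 hold and let $\beta_n=o(s_n)$. Suppose that $p\in VI(G_\omega,D)$ for every cluster point $\omega$ of $\{\omega_n\}$. Then every sequence generated by Algorithm 3.2 converges strongly to $p$.*

*Proof.* Fix $\rho>0$ and define $a_n,d_n$ by (4.2). Put $e_n=(r_n^2+\|x_n-Su_n\|^2)^{1/2}$. Write $x_{n+1}-p=v_n+\beta_n(f(p)-p)$, where
$$v_n=\beta_n(f(x_n)-f(p))+\eta_n(x_n-p)+\delta_n(Su_n-p).$$
Expanding the squares, and using convexity of $\|\cdot\|^2$ for $u_n$, we obtain
$$\begin{aligned}
a_{n+1}^2&\le\|v_n\|^2+2\beta_n\langle p-f(p),p-x_{n+1}\rangle,\\
\|v_n\|^2&\le(k\beta_n+\eta_n+\delta_n\gamma_n)d_n^2+s_n\|q_n-p\|^2-\eta_n\delta_n\|x_n-Su_n\|^2 .
\end{aligned}$$
For large $n$, we have $\eta_n\delta_n\ge\frac12(1-\delta_0)s_n$. Let $\nu=\min\{\sigma,1-k\}$ and $c'=\min\{c,\frac12(1-\delta_0)\}$. Inserting (4.1) gives
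$$a_{n+1}^2\le(1-\nu h_n)d_n^2-c's_ne_n^2+2h_n\ell_n,$$
where
$$\ell_n=(1-\omega_n)\langle Fp,p-z_n\rangle+\omega_n\langle p-f(p),p-x_{n+1}\rangle.$$
Moreover,
$$\|z_n-p\|\le d_n+e_n,\qquad\|x_{n+1}-x_n\|\le\beta_n(2d_n+\|f(p)-p\|)+e_n, \tag{4.4}$$
so $\ell_n\le K(1+d_n+e_n)$ for some constant $K$.

We claim that $a_{n+1}^2\le(1-\frac12\nu h_n)d_n^2$ for all large $n$. Otherwise, along a subsequence,
$$\frac\nu2d_n^2+c'\frac{s_n}{h_n}e_n^2\le2\ell_n .$$
Since $s_n/h_n\to\infty$, Lemma 2.2 shows that $d_n$ is bounded and $e_n\to0$ along it. By Remark 3.3(1) and (4.4), each of $w_n,z_n,q_n,u_n,Su_n,x_{n+1}$ then differs from $x_n$ by a vector tending to $0$.

Pass to a further subsequence with $x_n\rightharpoonup\bar x$ and $\omega_n\to\omega$. Lemma 4.2 gives $\bar x\in V$. Also $S\bar x=\bar x$, by Opial's argument [14]: since $\|u_n-S\bar x\|\le\|u_n-\bar x\|+o(1)$,
$$\|\bar x-S\bar x\|^2=\|u_n-S\bar x\|^2-\|u_n-\bar x\|^2+o(1)\le o(1).$$
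Hence $\bar x\in D$, and $\nu\rho^2/2\le2\lim\ell_n=2\langle G_\omega p,p-\bar x\rangle\le0$. This contradiction proves the claim.

Taking square roots, and using $h_n\ge\beta_n$ and $\varepsilon_n=o(\beta_n)$, we get
$$a_{n+1}\le\max\{a_n,\rho\}-\tfrac18\nu\rho\beta_n\qquad\text{for all large }n.$$
Lemma 2.1 gives $\limsup a_n\le2\rho$, and $\rho$ is arbitrary. $\square$

**Corollary 4.5.** *Let Assumption 3.1 hold and let $\beta_n=o(s_n)$.*

(i) *If $p^*\in\Gamma$ and $p^*=P_Df(p^*)$, then $x_n\to p^*$.*

(ii) *If $D\neq\emptyset$ and $\omega_n\to\omega$, then $\{x_n\}$ converges strongly to the unique point of $VI(G_\omega,D)$.*

*Proof.* The set $D$ is closed and convex. In (i), $p^*$ belongs to $VI(F,D)$ and, by (2.1), to $VI(I-f,D)$. Hence it belongs to every $VI(G_\omega,D)$. In (ii), $G_\omega$ is strongly monotone and Lipschitz. So $P_D(I-sG_\omega)$ is a contraction for small $s>0$, and its fixed point is the unique point of $VI(G_\omega,D)$. In both cases Theorem 4.4 applies. $\square$

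**Remark 4.6.** The last part of the proof in [1] derives $\langle f(p)-p,x^*-p\rangle\le0$, for a weak cluster point $x^*$, from the fact that $p$ solves the regularized problem. That problem does not involve $f$, and the inequality fails in Example 5.1. Earlier, that proof cancels the factor $\gamma_n(1-\gamma_n)\delta_n$, which is not assumed to stay away from zero. If one adds the hypotheses $p^*=P_Df(p^*)$ and $\liminf\gamma_n(1-\gamma_n)\delta_n>0$ to support these two steps, the resulting statement is a special case of Corollary 4.5(i).

## 5. Examples

**Example 5.1** (Counterexample to [1, Theorem 4.3]). Consider the test problem (3.1) with the parameters of [1, Example 5.2]:
$$\alpha_n=\frac1{50n+13},\quad\beta_n=\frac1{5n+6},\quad\eta_n=\frac{2n}{3n+2},\quad\delta_n=1-\eta_n-\beta_n,\quad\gamma_n=\frac1{2n+1},$$
$$\zeta_n=\frac1{(n+1)^2},\quad\varepsilon_n=\frac1{n^2},\quad\lambda_1=\frac34,\quad\mu=\frac12,\quad\theta=\frac13.$$
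All hypotheses of [1, Theorem 4.3] hold, so that theorem predicts $x_n\to0$. However, $\lambda_n<2$ and $t_n<\alpha_n<\beta_n/2$, so $\lambda_nt_n<\beta_n$. If $x_n\ge\frac12$, then (3.2) gives
$$x_{n+1}\ge\beta_n+(1-2\beta_n)x_n\ge\tfrac12 .$$
Thus a sequence with $x_1\ge\frac12$ never falls below $\frac12$.

The limit can be computed. We have $\lambda_n\to\lambda=\frac{\pi^2}6-\frac14$, $s_n\to\frac13$ and $t_n/\beta_n\to\frac1{30}$. Since $D=\mathbb R$ and $G_\omega x=x-\omega$, Corollary 4.5(ii) shows that, from every starting point,
$$x_n\to\frac{30}{30+\lambda}\approx0.956 .$$

Now replace $\alpha_n$ by $(n+1)^{-1/2}$ and keep the other parameters. Then $\beta_n=o(t_n)$, and Theorem 4.3 gives convergence to $p^*$ for all data satisfying Condition A with $\Gamma\neq\emptyset$.

**Example 5.2.** The hypothesis $\beta_n=o(s_n)$ cannot be deleted from Theorem 4.4 or Corollary 4.5. In (3.1), replace $S$ by $0$. Take
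$$\alpha_n=\beta_n=\delta_n=\frac1{n+2},\qquad\eta_n=\frac n{n+2},\qquad\gamma_n=\frac12,$$
with any admissible remaining parameters. Then $D=\Gamma=\{0\}$ and $0=P_Df(0)$. But $x_{n+1}=(1+nx_n)/(n+2)$, so $x_1=\frac12$ gives $x_n=\frac12$ for all $n\geq 1$.

## 6. Conclusion

The strong convergence theorem of [1] is false as stated. Under Assumption 3.1, its conclusion holds for all data for which (1.1) is solvable exactly when the parameters satisfy (R). The convergence proof consists of one extragradient estimate, one weak compactness argument and a summation. If $\beta_n=o(\delta_n(1-\gamma_n))$, $V\cap\operatorname{Fix}(S)\ne\emptyset$ and $\omega_n\to\omega$, the same argument shows that the iterates converge to the solution of the variational inequality for $(1-\omega)F+\omega(I-f)$ over $V\cap\operatorname{Fix}(S)$.
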